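# The number of continuous pieces of multipliers for DC programs with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a closedness condition, Toland-Fenchel-Lagrange duality attaches a multiplier to each value of the dual variable of a DC program. We ask how many sets are needed to cover the dual space so that an exact multiplier can be chosen continuously on each of them. We consider programs in $m$ real variables with a difference of finite convex functions as objective, a compact feasible set and a Farkas-Minkowski constraint system.

If the constraints are semialgebraic and the convex part of the objective is differentiable, then $m$ sets suffice, and semi-definite constraints can require $m$. For every $n\ge2$, a strictly feasible semi-definite constraint of order $n$ can require at least $\lfloor (n-1)^2/4\rfloor+1$ sets. For a differentiable convex part and no set constraint, this is optimal up to a factor $2+o(1)$. Without semialgebraicity, one convex inequality in the plane can require infinitely many sets, and a semi-infinite system uncountably many. The quadratic lower bound also holds for positive semi-definite matrix completion with only $\lfloor n/2\rfloor$ unknown entries.

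**Keywords:** DC programs, closedness conditions, Toland-Fenchel-Lagrange duality, continuous selections, semi-definite constraints, matrix completion.

**AMS:** 90C26, 90C22, 90C31, 90C46, 54C65.

## 1 Introduction

We study the multipliers of the DC problem

$$(\mathrm P)\qquad \inf\ f(x)-g(x)\quad\text{subject to}\quad x\in C,\ \ h(x)\in -S .$$

The following assumptions are in force in the whole paper. The functions $f,g:\mathbb R^m\to\mathbb R$ are convex and $C\subset\mathbb R^m$ is closed and convex. The set $S$ is a closed convex cone in a Hausdorff locally convex space $V$, and its dual cone $S^+$ carries the weak\* topology. The mapping $h:\mathbb R^m\to V$ is continuous and $S$-convex. The feasible set $A$ is non-empty and compact. Finally, writing $\lambda h$ for $\lambda\circ h$, we assume the Farkas-Minkowski condition

$$\textbf{(FM)}\qquad \bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda h)^*+\operatorname{epi}\delta_C^*\ \text{ is closed.}$$

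As $f$ is finite, (FM) implies the closedness condition (CC) used by Dinh, Nghia and Vallet [3]. Their Toland-Fenchel-Lagrange duality theorem gives

$$\inf(\mathrm P)=\inf_{y\in\mathbb R^m}\ \max_{\lambda\in S^+}\ \{g^*(y)-\Psi(y,\lambda)\},\qquad \Psi(y,\lambda):=(f+\lambda h+\delta_C)^*(y). \tag{1}$$

A convex program is certified by one multiplier, whereas (1) involves one for each slope $y$. It is natural to ask how regular this family can be made. We distinguish the **optimal multipliers**

$$\Lambda(y):=\operatorname*{argmin}_{\lambda\in S^+}\Psi(y,\lambda),\qquad y\in\mathbb R^m,$$

which do not depend on $g$, from the **Farkas multipliers**

$$\Lambda_g(y):=\{\lambda\in S^+\mid g^*(y)-\Psi(y,\lambda)\ge\inf(\mathrm P)\},\qquad y\in\operatorname{dom}g^*,$$

which only have to certify the optimal value.

A **piece** of a set-valued mapping $\Phi$ is a subset of its domain on which $\Phi$ has a selection that is continuous in the relative topology. No regularity is required of the subset. Let $\chi(\Phi)$ be the least number of pieces that cover the domain. By (1), $\Lambda(y)\subset\Lambda_g(y)$ on $\operatorname{dom}g^*$, so

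$$\chi(\Lambda_g)\le\chi(\Lambda). \tag{2}$$

We prove upper bounds for $\chi(\Lambda)$ and lower bounds for $\chi(\Lambda_g)$. The following worst-case values therefore hold for both. In the first three rows $f$ is assumed differentiable.

| Constraints | Worst-case number of pieces |
|---|---|
| $A$ is a polytope | $1$ |
| semialgebraic, $m$ variables | exactly $m$ |
| semi-definite of order $n\ge 2$, $C=\mathbb R^m$ | between $\lfloor (n-1)^2/4\rfloor+1$ and $n(n+1)/2-1$ |
| $\dim V<\infty$ | countably infinite |
| general | uncountable |

All our examples have $f=0$ and satisfy Slater's condition, so replacing (CC) by that stronger qualification does not help. The lower bounds also apply to the multipliers in the global optimality conditions of [3]. They concern exact multipliers only: with any positive tolerance, one piece suffices.

Let us describe the closest earlier work. The polyhedral case is essentially due to Walkup and Wets [12]. For the semi-definite cone, discontinuities are known for the maximum-entropy inference [10, 13], for the inverse of the numerical range mapping [7], and along one-parameter families of programs [1, 6]. These papers detect or classify discontinuities. To our knowledge, the number of pieces needed by the best selection has not been estimated.

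The invariant $\chi$ comes from computable analysis. Ziegler [14] showed that it has order $n$ for diagonalizing a symmetric $n\times n$ matrix and for finding a null vector of a singular one, and order $\log n$ for finding one eigenvector. In our examples the constraint is fixed, only the slope varies, and the order is $n^2$.

Section 2 collects the results we use, and Section 3 contains the upper bounds. Section 4 gives a local criterion for lower bounds and applies it to general convex constraints. The main results, on semi-definite constraints, are proved in Section 5. Section 6 applies them to matrix completion.

## 2 Preliminaries

We write $\delta_D$ and $\sigma_D$ for the indicator and support functions of a set $D$, and we put $\psi:=(f+\delta_A)^*$. Since $A$ is compact, $\psi$ is finite and continuous. The function

$$\Psi(y,\lambda)=\sup_{x\in C}\{\langle y,x\rangle-f(x)-\lambda h(x)\}$$

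is jointly convex and lower semicontinuous. The second identity below is Toland's formula [11].

**Lemma 2.1** [3, Corollary 3.1 and Theorem 4.1] *For every $y\in\mathbb R^m$ we have $\psi(y)=\min_{\lambda\in S^+}\Psi(y,\lambda)$, and the minimum is attained. Moreover, $\inf(\mathrm P)=\inf_y\{g^*(y)-\psi(y)\}$.*

Thus $\Lambda(y)=\{\lambda\in S^+\mid\Psi(y,\lambda)\le\psi(y)\}$ is non-empty and convex, and $\Lambda$ has a closed graph.

We also need two standard facts of semialgebraic geometry.

**Lemma 2.2** [4, Chapters 3, 4 and 6]

*(i) A set-valued mapping with a semialgebraic graph and non-empty values has a semialgebraic selection.*

*(ii) The discontinuity points of a semialgebraic mapping on a non-empty semialgebraic set $D$ form a semialgebraic set of dimension less than $\dim D$.*

The space $S_n$ of real symmetric matrices of order $n$ carries the trace inner product. The symbols $e_i$ and $E_{ij}$ denote the unit vectors and the matrix units.

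## 3 Upper bounds for the number of pieces

We begin with homogeneous mappings.

**Lemma 3.1** *Let $E\subset\mathbb R^m$ be a cone containing $0$. Let $\Phi:E\rightrightarrows\mathbb R^d$ have a semialgebraic graph and non-empty values. If $0\in\Phi(0)$ and $\Phi(ty)=t\Phi(y)$ for all $t>0$, then $\chi(\Phi)\le m$.*

**Proof.** Let $D_0$ be the set of unit vectors of $E$, and let $s$ be a semialgebraic selection on $D_0$. Define $D_{j+1}$ as the set of discontinuity points of $s|_{D_j}$. By Lemma 2.2, $\dim D_j\le m-1-j$, so $D_{m-1}$ is finite.

Extend $s$ to $E$ by positive homogeneity, with $s(0)=0$. For $0\le j\le m-2$, it is continuous on $\{ty\mid t>0,\ y\in D_j\setminus D_{j+1}\}$. It is also continuous on the rest of $E$, which consists of the origin and finitely many rays. □

**Theorem 3.1** *Suppose that $f$ is differentiable.*

*(i) If $\dim V<\infty$ and $C$, $S$, $h$ are semialgebraic, then $\chi(\Lambda)\le m$.*

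*(ii) If $A$ is a polytope, then $\chi(\Lambda)=1$.*

**Proof.** Consider first the multipliers for $f=0$,

$$\Lambda_0(y):=\{\lambda\in S^+\mid(\lambda h+\delta_C)^*(y)\le\sigma_A(y)\}.$$

These sets are non-empty by Lemma 2.1. In case (i), Lemma 3.1 gives $\chi(\Lambda_0)\le m$. In case (ii), take a complete simplicial fan on whose cones $\sigma_A$ is linear. Choose a multiplier at a generator of each ray and extend linearly on each cone. Since $(y,\lambda)\mapsto(\lambda h+\delta_C)^*(y)$ is sublinear, this gives a continuous selection of $\Lambda_0$.

It remains to prove that $\chi(\Lambda)\le\chi(\Lambda_0)$. If $x$ and $x'$ both minimize $f-\langle y,\cdot\rangle$ on $A$, then

$$f(x')-f(x)=\langle y,x'-x\rangle\le\langle\nabla f(x),x'-x\rangle .$$

Equality thus holds in the gradient inequality, and $\nabla f(x')=\nabla f(x)$ (an observation of Mangasarian [9]). Call this common gradient $u(y)$. The mapping $u$ is continuous, because $A$ is compact, $\nabla f$ is continuous and limits of minimizers are minimizers.

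The vector $v(y):=y-u(y)$ is normal to $A$ at $x$. For $\lambda\in\Lambda_0(v(y))$ we therefore get

$$\Psi(y,\lambda)\le f^*(u(y))+\sigma_A(v(y))=\langle y,x\rangle-f(x)=\psi(y).$$

Hence $\Lambda_0(v(y))\subset\Lambda(y)$, and the inverse image under $v$ of a piece of $\Lambda_0$ is a piece of $\Lambda$. □

The next bound needs neither differentiability nor semialgebraicity.

**Theorem 3.2** *If $\dim V<\infty$, then $\chi(\Lambda)$ is at most countable.*

**Proof.** Let $V=\mathbb R^d$. Consider the countably many compact sets $B$ obtained from a cube $[-R,R]^d$, $R\in\mathbb N$, by fixing some of the coordinates (possibly none) at rational values. Let $P_B$ be the set of $y$ for which $\Lambda(y)\cap B$ is a single point. This point depends continuously on $y\in P_B$, since the graph of $\Lambda$ is closed and $B$ is compact.

Given $y$, let $j=\dim\Lambda(y)$ and choose $j$ coordinates that parametrize the affine hull of $\Lambda(y)$. The projection of $\Lambda(y)$ on these coordinates has an interior point, hence a rational one. So $y$ belongs to some $P_B$. □

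We close the section by showing that the difficulty lies entirely in exactness.

**Proposition 3.1** *Let $O\subset\mathbb R^m$ be open and let $\eta:O\to(0,+\infty]$ be lower semicontinuous. There is a continuous mapping $\lambda:O\to S^+$ such that $\Psi(y,\lambda(y))\le\psi(y)+\eta(y)$ on $O$.*

**Proof.** Fix $y_0\in O$ and $0<c<\eta(y_0)$. Take a simplex in $O$ with $y_0$ in its interior, on which $\eta>c$ and $\psi$ oscillates by less than $c$. Interpolate affinely between optimal multipliers chosen at its vertices. By convexity of $\Psi$, the required inequality holds on the simplex. As this inequality is convex in $\lambda$, a locally finite partition of unity joins the local mappings. □

One may take $\eta$ constant. One may also take $\eta=g^*-\psi-\inf(\mathrm P)$, which shows that the slopes in $\operatorname{dom}g^*$ that do not solve the dual problem form a single piece of $\Lambda_g$.

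## 4 Lower bounds for DC programs with convex constraints

For $y$ in the domain of $\Phi$, let $\chi_y(\Phi)$ be the least number of pieces that cover some relative neighbourhood of $y$. Clearly $1\le\chi_y(\Phi)\le\chi(\Phi)$. The following induction step is of the kind used in [8, 14].

**Lemma 4.1** *Let $E\subset\mathbb R^m$, and let $\Phi:E\rightrightarrows\mathbb R^d$ have non-empty values and a graph closed in $E\times\mathbb R^d$. Let $y\in E$ and $N\in\mathbb N$.*

*(i) If there is a sequence $y_k\to y$ in $E$ with $\chi_{y_k}(\Phi)\ge N$, then $\chi_y(\Phi)\ge N$.*

*(ii) If for each $z\in\Phi(y)$ there is such a sequence with $\liminf_k\operatorname{dist}(z,\Phi(y_k))>0$, then $\chi_y(\Phi)\ge N+1$.*

**Proof.** Assertion (i) holds because an open neighbourhood of $y$ contains some $y_k$.

For (ii), let a neighbourhood of $y$ be covered by pieces. Let $P$ be one that contains $y$, with continuous selection $s$. Put $z=s(y)$, take the corresponding sequence, and choose $\rho>0$ smaller than the lower limit. There is an open neighbourhood $O$ of $y$ in $E$, still covered, such that $\|s-z\|\le\rho$ on $P\cap O$.

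The set $\{y'\in E\mid \operatorname{dist}(z,\Phi(y'))\le\rho\}$ is closed in $E$. It contains $P\cap O$ and does not contain $y_k$ for large $k$. Hence some $y_k$ has a neighbourhood in $O$ that misses $P$. At least $N$ other pieces are needed to cover it. □

We now show that Theorem 3.2 is sharp and that its hypothesis cannot be dropped.

**Theorem 4.1** *There are problems (P) with $C=\mathbb R^2$ and $f=0$, satisfying the standing assumptions and Slater's condition, such that, respectively,*

*(i) $V=\mathbb R$, $S=\mathbb R_+$ and $\chi(\Lambda_g)$ is infinite;*

*(ii) $h$ is affine and $\chi(\Lambda_g)$ is uncountable.*

**Proof.** Let $T=\{0\}\cup\{\pm1/k\mid k\ge1\}$ and let $\Theta$ be the space of sequences $(\theta_i)_{i\ge1}$ in $T$, with the product topology. It is a Cantor space. Choose a homeomorphism $\theta\mapsto u_\theta$ onto a subset of the unit circle whose convex hull $K$ has $0$ in its interior. Put

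$$g(x)=\max_{\theta}\langle u_\theta,x\rangle,\qquad G=\{(\theta,s)\in\Theta\times\{-1,1\}^{\mathbb N}\mid s_i\theta_i\ge0\ \text{ for all } i\}.$$

The set $G$ is compact and $g^*=\delta_K$. Taking the inner product with $u_\theta$ proves the following fact.

$(*)$ If a positive measure $\mu$ on $G$ satisfies $\mu(G)\le1$ and $\int u_{\theta'}\,d\mu(\theta',s)=u_\theta$, then it is a probability measure carried by $\{\theta'=\theta\}$.

In both examples below, $A=\{g\le1\}$, $\inf(\mathrm P)=-1$ and $0$ is a Slater point. The cone in (FM) is generated by the compact convex set $K\times\{1\}$, so it is closed.

(i) Put $\rho(s)=2+\sum_{i\ge1}3^{-i}s_i$ and

$$h(x)=\max_{(\theta,s)\in G}\rho(s)\big(\langle u_\theta,x\rangle-1\big).$$

Then $\operatorname{epi}h^*=\operatorname{co}\{\rho(s)(u_\theta,1)\mid(\theta,s)\in G\}+\{0\}\times\mathbb R_+$. If $\lambda\in\Lambda_g(u_\theta)$, then $(u_\theta,1)\in\operatorname{epi}(\lambda h)^*$. So there is a probability measure $\omega$ on $G$ such that $(*)$ applies to $\mu=\lambda\rho\,\omega$. Hence $1/\lambda$ is an average of values $\rho(s)$ with $(\theta,s)\in G$.

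Let $\Theta_j$ consist of the sequences whose non-zero terms are exactly the first $j$. For $\theta\in\Theta_j$ and $\lambda\in\Lambda_g(u_\theta)$, we obtain

$$\Big|\frac1\lambda-2-\sum_{i\le j}3^{-i}\operatorname{sign}\theta_i\Big|\le\frac{3^{-j}}2 .$$

Replacing $\theta_{j+1}$ by $1/k$ or by $-1/k$ gives two sequences in $\Theta_{j+1}$ that converge to $\theta$. Their multipliers lie in two disjoint compact intervals independent of $k$, and every real number is at a positive distance from one of these. By Lemma 4.1(ii) and induction on $N$, we have $\chi_{u_\theta}(\Lambda_g)\ge N$ for all $N$ and all $\theta\in\bigcup_j\Theta_j$.

(ii) Let $V$ be the space of continuous functions on $G$, let $S$ be its positive cone, and put $h(x)(\theta,s)=\langle u_\theta,x\rangle-1$. The elements of $\Lambda_g(u_\theta)$ are the measures described in $(*)$. Let $P\subset\Theta$ carry a continuous selection $\theta\mapsto\lambda_\theta\in\Lambda_g(u_\theta)$. We claim that every finite word $w$ over $T$ has a proper extension with which no element of $P$ begins.

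Let $w$ have length $i-1$. If no element of $P$ begins with $(w,0)$, we are done. Otherwise let $\theta$ be such an element. The function $\beta(\theta')=\int s_i\,d\lambda_{\theta'}$ is continuous on $P$, and it equals $\operatorname{sign}\theta'_i$ whenever $\theta'_i\ne0$. Choose $\tau\in\{-1,1\}$ different from $\beta(\theta)$, so that $\beta\neq\tau$ near $\theta$. For large $k$ and $l$, the word $(w,\tau/k,\theta_{i+1},\dots,\theta_l)$ then has the required property.

Given countably many such sets $P$, we apply the claim to each in turn. The resulting sequence belongs to none of them. □

The last step is the familiar diagonal argument for infinitely many simultaneous choices of a sign, a problem studied in [2].

## 5 Lower bounds for DC programs with semi-definite constraints

Following [3, Section 7], with $C=\mathbb R^m$, we consider

$$(\mathrm{SDP})\qquad\inf\ f(x)-g(x)\quad\text{subject to}\quad F_0+\hat F(x)\succeq0,$$

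where $F_i\in S_n$, $\hat F(x)=\sum_{i=1}^m x_iF_i$ and $\hat F^*(Z)=(\operatorname{Tr}[F_iZ])_{i=1}^m$. Since $A$ is non-empty and compact, $\hat F$ is injective and its range does not contain $I$. For differentiable $f$, Theorem 3.1 gives

$$\chi(\Lambda)\le m\le\frac{n(n+1)}2-1. \tag{3}$$

### 5.1 The program associated with a subspace

Let $L\subset S_n$ be a subspace of dimension $m+1\ge2$ that contains $I$. Let $F_1,\dots,F_m$ be a basis of the subspace of matrices in $L$ with trace zero. We denote by $(\mathrm{SDP}_L)$ the problem (SDP) with

$$F_0=I,\qquad f=0,\qquad g(x)=\lambda_{\max}(-\hat F(x)).$$

Its feasible set $\{g\le1\}$ is compact, $0$ is a Slater point, and its value is $-1$. The cone in (FM) is

$$\{(-\hat F^*(Z),\operatorname{Tr}Z+r)\mid Z\succeq0,\ r\ge0\}.$$

It is closed, because positive semi-definite matrices of bounded trace are bounded. Moreover, $g^*$ is the indicator function of $K_L:=\{-\hat F^*(Z)\mid Z\succeq0,\ \operatorname{Tr}Z=1\}$, and

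$$\Lambda_g(y)=\{Z\succeq0\mid-\hat F^*(Z)=y,\ \operatorname{Tr}Z\le1\},\qquad y\in K_L. \tag{4}$$

For a non-zero $Z\succeq0$, put

$$y(Z)=-\frac{\hat F^*(Z)}{\operatorname{Tr}Z},\qquad \ell(Z)=\chi_{y(Z)}(\Lambda_g),\qquad [Z]=\{Z'\succeq0\mid Z'-Z\perp L\}.$$

All elements of $[Z]$ have the same trace and the same slope $y(Z)$. We call $Z$ **tight** if $\operatorname{Tr}[MZ]=0$ for some non-zero $M\in L$ with $M\succeq0$. In that case

$$MZ'=0\qquad\text{for all }Z'\in[Z]. \tag{5}$$

**Lemma 5.1** *Let $Z$ be tight and let $N\in\mathbb N$.*

*(i) If $Z$ is a limit of non-zero matrices $Z_k\succeq0$ with $\ell(Z_k)\ge N$, then $\ell(Z)\ge N$.*

*(ii) Suppose that for each $Z'\in[Z]$ there are tight matrices $Z_k$, converging to an element of $[Z]$, such that $\ell(Z_k)\ge N$ and $\inf_k\operatorname{dist}(Z',[Z_k])>0$. Then $\ell(Z)\ge N+1$.*

**Proof.** We first check that $\Lambda_g(y(Z))=[Z]/\operatorname{Tr}Z$ for tight $Z$. We may assume $\operatorname{Tr}Z=1$. The inclusion $\supset$ follows from (4). If $Z'\in\Lambda_g(y(Z))$, then $Z'-Z$ is orthogonal to $F_1,\dots,F_m$, whence

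$$0\le\operatorname{Tr}[MZ']=\operatorname{Tr}[M(Z'-Z)]=\frac{\operatorname{Tr}M}{n}\,(\operatorname{Tr}Z'-1).$$

So $\operatorname{Tr}Z'=1$ and $Z'\in[Z]$.

In both (i) and (ii) we have $\operatorname{Tr}Z_k\to\operatorname{Tr}Z$ and $y(Z_k)\to y(Z)$. The conclusions now follow from Lemma 4.1. □

### 5.2 A quadratic lower bound

Think of $Z$ as the Gram matrix of $n$ vectors, a few of whose inner products are unknown. A vector that starts at zero can fix these unknowns one after another by moving in the span of its predecessors. When it leaves that span, the unknowns become free again, within a very small range. The next vector can then repeat the process with the same unknowns.

**Theorem 5.1** *Let $1\le p\le n/2$ and let*

$$L=\{M\in S_n\mid M_{2i-1,2i}=0\ \text{ for } i=1,\dots,p\}.$$

*For the problem $(\mathrm{SDP}_L)$,*

$$\chi(\Lambda_g)\ge p(n-p-1)+1 .$$

*In particular, $\chi(\Lambda_g)\ge\lfloor(n-1)^2/4\rfloor+1$ when $p=\lfloor n/2\rfloor$.*

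**Proof.** Here $[Z]$ consists of the positive semi-definite matrices that agree with $Z$ outside the positions $(2i-1,2i)$ and $(2i,2i-1)$, $i\le p$.

For $1\le r\le n-1$, put $p_r=\min\{p,\lfloor r/2\rfloor\}$. For $W\in S_r$ and $c\in\mathbb R^r$, define the matrix of order $n$

$$Z(W,c)=\begin{pmatrix}W&Wc&0\\ c^TW&c^TWc&0\\0&0&0\end{pmatrix}.$$

For $0\le j\le p_r$, we say that it has **type** $(r,j)$ if $W\succ0$ and the support of $c$ is $\{1,3,\dots,2j-1\}$. For $j=0$ this means $c=0$.

Such a matrix is positive semi-definite and annihilates $\nu=(c,-1,0,\dots,0)$. Since $2j\le r$, the support of $\nu$ contains no pair $\{2i-1,2i\}$. Hence $\nu\nu^T\in L$ and the matrix is tight.

We prove, by downward induction on $(r,j)$ in the lexicographic order, that every $Z=Z(W,c)$ of type $(r,j)$ satisfies

$$\ell(Z)\ge N(r,j):=1+(p_r-j)+\sum_{r<q\le n-1}p_q . \tag{6}$$

For the last type $(n-1,p_{n-1})$, the right-hand side equals $1$ and there is nothing to prove.

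*Case 1: $j=p_r$ and $r<n-1$.* The leading block of order $r+1$ of $Z+k^{-1}E_{r+1,r+1}$ is positive definite, since its Schur complement with respect to $W$ is $1/k$. All other entries vanish. This matrix thus has type $(r+1,0)$. As $N(r+1,0)=N(r,p_r)$, Lemma 5.1(i) gives (6).

*Case 2: $j<p_r$.* Put $a=2j+1$ and $b=2j+2\le r$, and let $H=E_{ab}+E_{ba}\in S_r$. Given $Z'\in[Z]$, choose $t$ such that

$$W+tH\succ0,\qquad W_{ab}+t\ne Z'_{ab}.$$

Since $Hc=0$, the matrix $Z(W+tH,c)$ differs from $Z$ only at $(a,b)$ and $(b,a)$, so it belongs to $[Z]$. It is the limit of the matrices

$$Z_k=Z(W+tH,\ c+e_a/k),$$

which have type $(r,j+1)$.

Let $\nu_k=(c+e_a/k,-1,0,\dots,0)$ and let $Z''\in[Z_k]$. By (5), $(Z''-Z_k)\nu_k=0$. The only entry in row $b$ of $Z''-Z_k$ that can be non-zero is in column $a$, and $(\nu_k)_a=1/k\neq0$. Therefore $Z''_{ab}=W_{ab}+t$. It follows that

$$\operatorname{dist}(Z',[Z_k])\ge|W_{ab}+t-Z'_{ab}|>0\qquad\text{for all }k.$$

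Lemma 5.1(ii) yields $\ell(Z)\ge N(r,j+1)+1=N(r,j)$. This proves (6).

Applying (6) to $E_{11}$, which has type $(1,0)$, we get

$$\chi(\Lambda_g)\ge1+\sum_{r=1}^{n-1}p_r=1+\sum_{i=1}^p(n-2i)=1+p(n-p-1).\qquad\square$$

These discontinuities are not caused by a failure of strict complementarity. A matrix of type $(r,j)$ has rank $r$ and is complementary to $\nu\nu^T+\sum_{i>r+1}E_{ii}\in L$, which has rank $n-r$. The proof uses no other slopes, so the bound persists when $\Lambda_g$ is restricted to slopes with strictly complementary solutions.

### 5.3 Sharpness in the number of variables

For large $n$, Theorem 5.1 with $p=\lfloor n/2\rfloor$ gives about $m/2$ pieces. With larger matrices, the bound of Theorem 3.1 is attained exactly.

**Theorem 5.2** *For every $m\ge2$ there is a problem $(\mathrm{SDP}_L)$ with $m$ variables and matrices of order $n=2m(m-1)$ such that $\chi(\Lambda_g)=\chi(\Lambda)=m$.*

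**Proof.** For $1\le i\le m-1$, $a\in\{1,2\}$ and $(t,s,x)\in\mathbb R\times\mathbb R\times\mathbb R^{m-1}$, put

$$B_{i,a}(t,s,x)=\begin{pmatrix}t&x^T\\x&sI-a\,x_iE_{ii}\end{pmatrix}\in S_m .$$

Let $B(t,s,x)$ be the block diagonal matrix with these $2(m-1)$ blocks, and let $L$ be the range of $B$. Then $\dim L=m+1$ and $I=B(1,1,0)\in L$. By (2) and (3), it suffices to prove $\chi(\Lambda_g)\ge m$.

Let $\xi\in\mathbb R^{m-1}$ have all coordinates less than $1/2$. The Schur complement of the lower right block of $B_{i,a}(t,1,\xi)$ is

$$t-\|\xi\|^2-\varphi_a(\xi_i),\qquad\text{where }\ \varphi_a(\tau)=\frac{a\tau^3}{1-a\tau}.$$

Call $(i,a)$ *active at $\xi$* if it maximizes $\varphi_a(\xi_i)$. For $t=\|\xi\|^2+\max_{i,a}\varphi_a(\xi_i)$, the matrix $B(t,1,\xi)$ is positive semi-definite. Its inactive blocks are positive definite, and an active block $(i,a)$ annihilates

$$w_{i,a}(\xi)=\big(1,\ -(I-a\xi_iE_{ii})^{-1}\xi\big).$$

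Let $Z_{i,a}(\xi)\in S_n$ have the diagonal block $w_{i,a}(\xi)w_{i,a}(\xi)^T$ in position $(i,a)$ and zeros elsewhere. It depends continuously on $\xi$ and has two further properties.

(a) If $(i,a)$ is active at $\xi$, then $Z_{i,a}(\xi)$ is tight. By (5), every element of $[Z_{i,a}(\xi)]$ has zero diagonal blocks in the inactive positions.

(b) If $\xi_i=0$, then $\operatorname{Tr}[Z_{i,a}(\xi)B(t,s,x)]=t-2\langle\xi,x\rangle+s\|\xi\|^2$. Hence $[Z_{i,a}(\xi)]$ is the same set for all $(i,a)$ with $\xi_i=0$.

We claim that if $\xi\le0$ has exactly $j\ge1$ zero coordinates and $\xi_i=0$, then $Z=Z_{i,a}(\xi)$ satisfies $\ell(Z)\ge j+1$. At such a point, the active positions are the $(l,b)$ with $\xi_l=0$. Let $Z'\in[Z]$. Its trace is positive, so by (a) it has a non-zero diagonal block in some position $(l,b)$ with $\xi_l=0$. We argue by induction on $j$.

Suppose $j=1$. The difference

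$$\varphi_2(\tau)-\varphi_1(\tau)=\frac{\tau^3}{(1-\tau)(1-2\tau)}$$

changes sign at $0$. Put $\xi^k=\xi+e_l/k$ if $b=1$, and $\xi^k=\xi-e_l/k$ if $b=2$. For large $k$, the only active position at $\xi^k$ is $(l,3-b)$. We take $Z_k=Z_{l,3-b}(\xi^k)$, and $\ell(Z_k)\ge1$.

Suppose $j\ge2$. Choose $l'\ne l$ with $\xi_{l'}=0$, and put $\xi^k=\xi-e_l/k$ and $Z_k=Z_{l',1}(\xi^k)$. The induction hypothesis gives $\ell(Z_k)\ge j$.

In both cases the $Z_k$ are tight and, by (b), converge to an element of $[Z]$. The position $(l,b)$ is inactive at $\xi^k$. By (a), $\operatorname{dist}(Z',[Z_k])$ is at least the norm of the block $(l,b)$ of $Z'$. Lemma 5.1(ii) proves the claim.

Taking $\xi=0$ and $j=m-1$ completes the proof. □

Together, the two theorems determine the order of the worst case for all $m$ and $n$.

**Corollary 5.1** *For $m\ge1$ and $n\ge2$, let $\kappa(m,n)$ be the largest value of $\chi(\Lambda)$ over the problems (SDP) that satisfy the standing assumptions and have a differentiable $f$, at most $m$ variables and matrices of order at most $n$. With $\mu=\min\{m,n(n+1)/2\}$,*

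$$\frac\mu2-2\sqrt\mu\ \le\ \kappa(m,n)\ \le\ \mu .$$

*Moreover, $\kappa(m,n)=m$ if $n\ge2m(m-1)$. The same statements hold with $\Lambda_g$ in place of $\Lambda$.*

**Proof.** In view of (2), (3) and Theorem 5.2, only the first inequality needs a proof, and we may assume $\mu>16$. Let $q$ be the largest integer with $q(q+1)/2\le\mu$. Then $q\le n$ and $q+3/2>\sqrt{2\mu}$. Theorem 5.1, applied with matrices of order $q$, gives a problem with fewer than $\mu$ variables and

$$\chi(\Lambda_g)\ge\frac{(q-1)^2}4\ge\frac{(\sqrt{2\mu}-5/2)^2}4\ge\frac\mu2-2\sqrt\mu .\qquad\square$$

We have not determined the best constant in the quadratic regime. The worst case for order $n$ lies between $(\tfrac14-o(1))n^2$ and $(\tfrac12+o(1))n^2$.

Let us turn to optimality conditions. By [3, Theorem 6.1], if $\bar x$ is a global solution of (P), then for all $\epsilon\ge0$ and $y\in\partial_\epsilon g(\bar x)$ there are $\lambda\in S^+$ and $\epsilon_1,\epsilon_2,\epsilon_3\ge0$ such that

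$$\epsilon_1+\epsilon_2+\epsilon_3=\epsilon+\lambda h(\bar x),\qquad y\in\partial_{\epsilon_1}f(\bar x)+\partial_{\epsilon_2}(\lambda h)(\bar x)+\partial_{\epsilon_3}\delta_C(\bar x). \tag{7}$$

Let $\Lambda_{\bar x}(\epsilon,y)$ be the set of these $\lambda$.

**Corollary 5.2** *For the problems of Theorems 4.1, 5.1 and 5.2, every global solution $\bar x$ satisfies $\chi(\Lambda_{\bar x})\ge\chi(\Lambda_g)$.*

**Proof.** In these problems $g^*$ vanishes on its domain. Hence every $y\in\operatorname{dom}g^*$ belongs to $\partial_{\epsilon(y)}g(\bar x)$, where $\epsilon(y)=g(\bar x)-\langle y,\bar x\rangle$ is continuous in $y$. Adding the three subgradient inequalities in (7) gives

$$\Psi(y,\lambda)\le\langle y,\bar x\rangle-f(\bar x)+\epsilon(y)=-\inf(\mathrm P).$$

Thus $\Lambda_{\bar x}(\epsilon(y),y)\subset\Lambda_g(y)$, and pieces of $\Lambda_{\bar x}$ pull back to pieces of $\Lambda_g$. □

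## 6 An application: positive semi-definite matrix completion

Fix a set of off-diagonal entries of a symmetric matrix of order $n$ as unknown, counting symmetric entries once. To each partial matrix that has a positive semi-definite completion, let $\Gamma$ assign the set of all such completions. We refer to [5] for the classical existence theory.

**Theorem 6.1** *For every pattern of unknown off-diagonal entries, $\chi(\Gamma)\le n(n+1)/2$. If the unknown entries are $(2i-1,2i)$ for $i=1,\dots,p$, where $1\le p\le n/2$, then*

$$\chi(\Gamma)\ge p(n-p-1)+1 .$$

*For $p=1$ equality holds, that is, $\chi(\Gamma)=n-1$.*

**Proof.** The first assertion follows from Lemma 3.1.

Let $L$ be as in Theorem 5.1 and identify the partial matrices with the elements of $L$. For $y\in K_L$, let $Y(y)$ be the unique element of $L$ with trace $1$ and $-\hat F^*(Y(y))=y$. It is an affine function of $y$. By the definition of $K_L$ it has a positive semi-definite completion, and by (4) all such completions lie in $\Lambda_g(y)$. Hence $\chi(\Gamma)\ge\chi(\Lambda_g)$, and Theorem 5.1 applies.

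For $p=1$, write the partial matrix as

$$\begin{pmatrix}\alpha&?&u^T\\ ?&\beta&v^T\\u&v&D\end{pmatrix},\qquad D\in S_{n-2},$$

and let $D^\dagger$ be the Moore-Penrose inverse of $D$. If a positive semi-definite completion exists, then $D\succeq0$, the vectors $u$ and $v$ lie in the range of $D$, and $\alpha\ge u^TD^\dagger u$, $\beta\ge v^TD^\dagger v$. The classical choice $u^TD^\dagger v$ for the unknown entry makes the generalized Schur complement diagonal and non-negative, so it gives a completion. This choice is continuous on each of the $n-1$ sets where the rank of $D$ is constant. □

Thus, with only $\lfloor n/2\rfloor$ unknown entries in disjoint rows and columns, every exact completion rule needs at least $\lfloor(n-1)^2/4\rfloor+1$ continuous branches. This includes the minimum-norm and maximum-entropy rules.
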